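# The Radius of Optimality in Second Order Sufficient Conditions for Hammerstein Control Problems with Nearly Non-Integrable Kernels

Claude

*Autonomous unpublished manuscript*

**Summary:** We ask how large a neighbourhood second order sufficient conditions can certify for scalar Hammerstein control problems. The data are smooth and fixed, satisfy $g_x\le L<1$, and make the zero control stationary with zero multiplier. The kernel runs through a sequence such as $(1-\alpha)(t-s)^{-\alpha}$, $\alpha\to1$. We compute the limit of the best growth constant on $L_p$-balls of every size. Under uniform coercivity and a strict Pontryagin condition, and apart from one borderline case, the control is either globally optimal or its $L_p$-radius of optimality is exponentially small. In a polynomial example, every better step function has exponentially many jumps. The results are applied to heating by a thin wire.

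**AMS Subject Classification:** Primary: 49K21; Secondary: 45D05, 49K20

**Key words:** Second order optimality conditions, two-norm discrepancy, weakly singular kernel, radius of optimality.

## 1. Introduction

A second order sufficient condition asserts optimality in some neighbourhood, but does not say how large it is. For Hammerstein equations with $|k(t,s)|\le c(t-s)^{-\alpha}$, $0<\alpha<1$, GOLDBERG and TRÖLTZSCH [11, Theorem 4] obtained a neighbourhood in $L_\infty$. For ordinary and partial differential equations it is now known that $L_\infty$ can be replaced by $L_p$, $p<\infty$, if Pontryagin's principle holds with a quadratic margin. We refer to DUNN [7], BONNANS and OSMOLOVSKII [4], CASAS and TRÖLTZSCH [5], and BAYEN, BONNANS and SILVA [2].

Maximum principles for weakly singular equations are given in [10] and [14]. For elliptic problems there are quantitative criteria for global optimality [1] and for coercivity [8]. We know of no earlier result that bounds the size of the neighbourhood sharply from both sides.

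In this paper we obtain such bounds as the kernel approaches the excluded exponent $\alpha=1$. We consider the problems of minimizing

$$J_n(u)=\int_0^1 f(x(t),u(t),t)\,dt \tag{1.1}$$

subject to

$$x(t)=\int_0^t k_n(t-s)\,g(x(s),u(s),s)\,ds, \tag{1.2}$$

$$|u(t)|\le 1\quad\text{a.e. on }[0,1]. \tag{1.3}$$

We write $z=(x,u)$ and assume the following.

**(H1)** Each $k_n:(0,1]\to[0,\infty)$ is continuous and non-increasing with integral $1$, and $\eta_n:=\sup_r rk_n(r)\to0$.

**(H2)** The functions $f,g:\mathbb R^2\times[0,1]\to\mathbb R$ and their $z$-derivatives up to order three are bounded and uniformly continuous. Moreover $g_x\le L$ for some $L\in[0,1)$.

**(H3)** $g$, $f$ and $f_z$ vanish at $z=0$.

Put $\kappa_n(r)=\int_0^rk_n(s)\,ds$. The main example is the *Abel kernel*

$$k_n(r)=(1-\alpha_n)r^{-\alpha_n},\qquad \eta_n=1-\alpha_n,\qquad \kappa_n(r)=r^{1-\alpha_n},\qquad \alpha_n\to1 .$$

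Every control has a unique continuous state, and $|x|\le\sup|g|$. Thus polynomial costs are covered after a cut-off.

By (H3), $u_0=0$ is stationary with multiplier $y=0$, and $J_n(u_0)=0$. For a single kernel, (H3) is obtained at an interior stationary control by translation and passage to the Lagrange function. Our restriction is that the normalized data stay fixed while the kernel varies. The results are asymptotic and do not give the radius for one fixed kernel.

Let $q(z,t)=\frac12f_{zz}(0,t)[z,z]$, and let $g_x(t),g_u(t)$ be the derivatives at $z=0$. The sufficient condition of [11] is the $L_2$-coercivity of

$$Q_n(v)=\int_0^1q(h,v,t)\,dt,\qquad h=K_n\big(g_x(t)h+g_u(t)v\big),$$

where $K_n$ is the integral operator in (1.2). Our results involve two finite-dimensional quantities. The first is

$$\delta=\min_{t,\tau\in[0,1]}q\Big(\frac{\tau g_u(t)}{1-\tau g_x(t)},\,1,\,t\Big),$$

an analogue of the frequency test of periodic control [3].

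For the second, let $\theta\in[0,1]$. A *$\theta$-pair* consists of numbers $t\in[0,1]$, $\tau\in[0,\theta]$, $\lambda\in(0,1)$ and points $z_m=(x_m,u_m)$ with $|u_m|\le1$ such that

$$x_m=\tau g(z_m,t)+(\theta-\tau)\big[\lambda g(z_1,t)+(1-\lambda)g(z_2,t)\big],\qquad m=1,2. \tag{1.4}$$

We define

$$\gamma(\theta)=\inf\frac{\lambda f(z_1,t)+(1-\lambda)f(z_2,t)}{\lambda u_1^2+(1-\lambda)u_2^2}, \tag{1.5}$$

where the infimum runs over all $\theta$-pairs with $(u_1,u_2)\ne0$. The numerator is the *mean cost* of the pair. Pairs with $z_1=z_2$ will correspond to needle variations, and the others to trains of pulses. Note that $\gamma(0)=\inf f(0,u,t)/u^2$, so $\gamma(0)>0$ is Pontryagin's principle with a quadratic margin.

Our main result is Theorem 2. Under (H1–3), if $\kappa_n(r_n)\to\theta$, the best quadratic growth constant on the ball $\|u\|_p^p\le r_n$ tends to $\min\{\delta,\gamma(\theta)\}$. Suppose in particular that $\delta>0$, $\gamma(0)>0>\gamma(1)$, and that $\gamma$ has a single zero $\theta_*$. For the Abel kernel, the $L_p$-radius of optimality is then

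$$(\theta_*+o(1))^{1/(p(1-\alpha_n))},$$

while the $L_\infty$-radius stays bounded away from zero.

We use the following notation. $C$ denotes constants depending only on $f$ and $g$. The symbol $o(1)$ refers to $n\to\infty$ and is uniform in the control. A *cell of rank $j$* is a dyadic interval of length $2^{-j}$, and $E_j$ is the operator of averaging over these cells. The index $n$ is often omitted.

## 2. A Dyadic Model of (1.1–3)

We first replace $K_n$ by a self-adjoint operator. The comparison of moving averages with dyadic ones is a known device, cf. JONES, KAUFMAN, ROSENBLATT and WIERDL [13].

**Lemma 1:** *There are numbers $a_j\in[0,2\eta]$, $j\ge0$, with sum $1$ such that $M=\sum_{j\ge0}a_jE_j$ and $\theta_i=\sum_{j\ge i}a_j$ satisfy*

$$\|K_n-M\|_{L_2\to L_2}\le C\eta,\qquad |\theta_i-\kappa(2^{-i})|\le\eta . \tag{2.1}$$

Proof: Let $\mu$ be the measure $-r\,dk(r)$ on $(0,1)$ together with the mass $k(1)$ at $r=1$. Then $k(s)=\int_{(s,1]}r^{-1}d\mu(r)$ for $s<1$. Hence $\mu$ has mass $1$, and

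$$K_n=\int A_r\,d\mu(r),\qquad (A_rv)(t)=\frac1r\int_{t-r}^tv(s)\,ds,$$

where functions are extended by zero. Also $\kappa(s)=\mu((0,s])+sk(s)$ for $s<1$. Put $a_j=\mu((2^{-j-1},2^{-j}])$. Then $a_j\le2^{-j}k(2^{-j-1})\le2\eta$, and the second estimate in (2.1) follows.

For the first we work in $L_2(\mathbb R)$. The orthogonal projections $D_l=E_{l+1}-E_l$, $l\in\mathbb Z$, sum to the identity. Let $2^{-j-1}<r\le2^{-j}$ and $v=D_lv$.

If $l\ge j$, then $E_jv=0$. Only the cells of rank $l$ containing $t$ and $t-r$ contribute to $(A_rv)(t)$, so

$$|A_rv(t)|\le 2^{j+1-l}\big(E_l|v|(t)+E_l|v|(t-r)\big).$$

If $l<j$, then $E_jv=v$. Since $v$ is constant on cells of rank $l+1$, we have $\|v(\cdot-s)-v\|_2^2\le 4s\,2^{l+1}\|v\|_2^2$ for $0<s\le r$.

In both cases $\|(A_r-E_j)D_l\|\le C2^{-|j-l|/2}$, and the same holds with $A_r^*$. Set $T_j=\int_{(2^{-j-1},2^{-j}]}(A_r-E_j)\,d\mu(r)$. Inserting $\sum_l D_l$ between the factors gives

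$$\|T_iT_j^*\|+\|T_i^*T_j\|\le C\eta^2\sum_l2^{-(|i-l|+|j-l|)/2}\le C\eta^2\,2^{-|i-j|/4}.$$

The Cotlar–Stein lemma [16, Ch. VII] states that the bounds $\|T_iT_j^*\|,\|T_i^*T_j\|\le c(i-j)^2$ imply $\|\sum T_j\|\le\sum_m c(m)$. This proves (2.1). ■

We put $M_i=\sum_{j\ge i}a_jE_j$. This operator acts separately on each cell of rank $i$.

**Lemma 2:** *Let $\Omega$ be a probability space, let $t:\Omega\to[0,1]$ be measurable, and let $B$ be self-adjoint in $L_2(\Omega)$ with $0\le B\le1$. Under (H2), the equation $x=Bg(x,u,t)$ has exactly one solution for each $u\in L_2(\Omega)$. With $z=(x,u)$, every $z'=(x',u')$ satisfies*

$$\|z'-z\|_2\le C\big(\|u'-u\|_2+\|x'-Bg(z',t)\|_2\big). \tag{2.2}$$

*If (H3) holds too, then $\|z\|_2\le C\|u\|_2$, and for $B=M$ also $\|z\|_\infty\le C\|u\|_\infty$. The same is true for the linearized equation.*

Proof: Choose $\Lambda\ge\sup|g_x|$ and let $\chi(s)=s/(1+\Lambda s)$. The relation $x'=Bg(z',t)+e$ is equivalent to

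$$x'=\chi(B)\big(g(z',t)+\Lambda x'\big)+(1+\Lambda B)^{-1}e .$$

Here $\|\chi(B)\|\le1/(1+\Lambda)$ and $0\le g_x+\Lambda\le L+\Lambda$. So the right-hand side is a contraction in $x'$, which gives existence, uniqueness and (2.2). The $L_2$-bound follows by taking $z'=0$.

Finally, $\chi(M)=\sum_j(\chi(\theta_j)-\chi(\theta_{j+1}))E_j$ has non-negative coefficients with sum $1/(1+\Lambda)$. For $B=M$ the map is therefore a contraction in $L_\infty$ as well. ■

Under (H3) we have $|f(z,t)-f(z',t)|\le C(|z|+|z'|)|z-z'|$, and likewise for $q$. Thus, if the bracket in (2.2) is at most $\varepsilon\|u\|_2$, then

$$\int_\Omega|f(z',t)-f(z,t)|\le C\varepsilon(1+\varepsilon)\|u\|_2^2 . \tag{2.3}$$

In particular, changing $B$ by $\varepsilon$ in norm changes the cost by at most $C\varepsilon\|u\|_2^2$. Equation (1.4) is the case of a two-point space on which $B$ has eigenvalues $\theta$ and $\tau$. Replacing these by $\theta'$ and $\min(\tau,\theta')$, we see that *$\gamma$ is bounded and Lipschitz continuous*.

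Let $\tilde t=\tilde t_n:[0,1]\to[0,1]$ be measurable with $\sup_t|\tilde t(t)-t|\to0$. We denote by $\tilde J,\tilde Q$ the functionals obtained from $J_n,Q_n$ by replacing $K_n$ by $M$ and the last argument of $f,g$ by $\tilde t$.

**Lemma 3:** *For admissible $u$ and for $v\in L_2$,*

$$J_n(u)=\tilde J(u)+o(1)\|u\|_2^2,\qquad Q_n(v)=\tilde Q(v)+o(1)\|v\|_2^2,$$

$$|\tilde J(u)-\tilde Q(u)|\le C\|u\|_\infty\|u\|_2^2 .$$

Proof: Replacing $t$ by $\tilde t$ changes $g$ by $o(1)|z|$ and $f$ by $o(1)|z|^2$. By (2.1), the solution of (1.2) satisfies $\|x-Mg(z,\tilde t)\|_2\le o(1)\|z\|_2$. Now (2.2) gives $\|z\|_2\le C\|u\|_2$ for large $n$, and (2.3) gives the first relation. The second is proved in the same way.

For the third, let $\zeta=(h,u)$ solve the linearized model equation. Then $|\zeta|\le C\|u\|_\infty$, so

$$\|h-Mg(\zeta,\tilde t)\|_2\le C\|u\|_\infty\|u\|_2,\qquad |f(\zeta,\tilde t)-q(\zeta,\tilde t)|\le C\|u\|_\infty|\zeta|^2 .$$

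We apply (2.3) again. ■

In the model, $x$ is a time average of the martingale $E_jg$. Extremal problems for such averages occur in the pricing of Asian options [6], [15]. The next lemma shows that two points suffice for our purposes, although infinitely many scales are present. Its inequality (2.4) is of the type used by ZAMES and FALB [17]. Assumption (H3) is not needed.

**Lemma 4:** *Fix $t,\theta\in[0,1]$. Let $\varphi$ be Lipschitz on $\mathbb R\times[-1,1]$, with $\lambda\varphi(z_1)+(1-\lambda)\varphi(z_2)\ge0$ for all $\theta$-pairs with this $t$. Let $I$ be a cell of rank $i$, and let $B=\sum_{j\ge i}b_jE_j$ with $b_j\ge0$ and $\sum b_j=\theta$. If $|u|\le1$ and $x=Bg(x,u,t)$ on $I$, then $\int_I\varphi(x,u)\ge0$.*

Proof: Put $w=g(x,u,t)$ and $d=\theta w-x$. Wherever $d=0$, the point $(x,u)$ taken twice is a $\theta$-pair, so $\varphi\ge0$ there. This settles the case $\theta=0$.

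Let $\theta>0$. By (2.2) and approximation, we may assume that the sum defining $B$ ends with some $b_N>0$ and that $u$ is constant on cells of rank $N$. Then so is $x$, and we regard these cells as the points of a finite set.

On this set $B$ has the eigenvalue $s_j=b_j+\dots+b_N$ on the range of $E_j-E_{j-1}$ for $j>i$, and the eigenvalue $s_i=\theta$ on the constants. Consequently

$$d=\theta B^{-1}x-x=\theta\sum_{j=i}^{N-1}\Big(\frac1{s_{j+1}}-\frac1{s_j}\Big)(x-E_jx),$$

with non-negative coefficients. For non-decreasing $\psi$,

$$\int_I\psi(x)(x-E_jx)=\int_I\big(\psi(x)-\psi(E_jx)\big)(x-E_jx)\ge0 .$$

It follows that

$$\sum d=0,\qquad \sum_{\{x\ge s\}}d\ge0\quad\text{for every }s\in\mathbb R. \tag{2.4}$$

Order the points $a$ with $d(a)>0$ by decreasing $x$, and lay segments of lengths $d(a)$ end to end. Do the same, along the same interval, with the lengths $|d(b)|$ for the points $b$ with $d(b)<0$. Let $\pi(a,b)$ be the length of the overlap of the two segments. Then

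$$\sum_b\pi(a,b)=d(a),\qquad \sum_a\pi(a,b)=|d(b)| .$$

Moreover $\pi(a,b)>0$ implies $x(a)\ge x(b)$, since otherwise (2.4) would fail for $s=x(b)$.

For such $a,b$, put $\lambda=|d(b)|/(d(a)+|d(b)|)$, and let bars denote means with weights $\lambda$ at $a$ and $1-\lambda$ at $b$. Then $\bar d=0$, that is, $\bar x=\theta\bar w$. Further, $\theta(w(a)-w(b))>x(a)-x(b)\ge0$, so

$$\tau=\frac{x(a)-x(b)}{w(a)-w(b)}\in[0,\theta).$$

At both points $x-\bar x=\tau(w-\bar w)$, which is (1.4). The hypothesis on $\varphi$ therefore gives $\varphi(a)/d(a)+\varphi(b)/|d(b)|\ge0$. Multiplying by $\pi(a,b)$ and summing, we obtain $\sum_{\{d\ne0\}}\varphi\ge0$. ■

Next we separate a control into a slow and a fast part. This replaces the separation by amplitude in [4] and [2], which rests on a compactness that is not uniform in $n$.

**Lemma 5:** *Let $\tilde t$ be constant on cells of rank $i$, and put $P=E_i$. If $|u|\le1$ and $P(u^2)\le\varepsilon^2\le1$, then*

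$$\tilde J(u)\ge\tilde Q(Pu)+\gamma(\theta_i)\|u-Pu\|_2^2-C\varepsilon\|u\|_2^2 .$$

Proof: We omit the argument $\tilde t$. Put $v=Pu$ and $\hat u=(u-v)/(1+\varepsilon)$. Then

$$|v|\le\varepsilon,\qquad|\hat u|\le1,\qquad P\hat u=0,\qquad\|\hat u+v-u\|_2\le\varepsilon\|u\|_2 .$$

Define $\zeta=(h,v)$ and $\hat z=(\hat x,\hat u)$ by

$$h=M\big(g_z(0)\zeta\big),\qquad \hat x=M_i\,g(\hat z).$$

By Lemma 2, both have $L_2$-norm at most $C\|u\|_2$. Also $|\zeta|\le C\varepsilon$, and $P\zeta=\zeta$ because the fixed point iteration preserves the range of $P$. Lemma 2, applied on each cell, gives $P|\hat z|^2\le C\varepsilon^2$.

We have $P\hat x=\theta_iPg(\hat z)$ and $Pg(\hat z)=g_x(0)P\hat x+O(P|\hat z|^2)$. Since $1-\theta_ig_x(0)\ge1-L$, this yields

$$\|Pg(\hat z)\|_2+\|P\hat z\|_2\le C\big\|P|\hat z|^2\big\|_2\le C\varepsilon\|u\|_2 . \tag{2.5}$$

Taylor's formula gives

$$g(\hat z+\zeta)=g(\hat z)+g_z(0)\zeta+O\big(\varepsilon(|\hat z|+|\zeta|)\big),$$

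$$f(\hat z+\zeta)=f(\hat z)+q(\zeta)+f_{zz}(0)[\hat z,\zeta]+O\big(\varepsilon(|\hat z|^2+|\zeta|^2)\big).$$

As $M-M_i=(M-M_i)P$, the first expansion and (2.5) show that

$$\|\hat x+h-Mg(\hat z+\zeta)\|_2\le C\varepsilon\|u\|_2 .$$

By (2.3), $\tilde J(u)=\int f(\hat z+\zeta)+O(\varepsilon)\|u\|_2^2$. In the integral of the mixed term of the second expansion, $\hat z$ may be replaced by $P\hat z$. By (2.5), that integral is $O(\varepsilon)\|u\|_2^2$.

Finally, Lemma 4 with $\varphi=f-\gamma(\theta_i)u^2$, applied on each cell, gives $\int f(\hat z)\ge\gamma(\theta_i)\|\hat u\|_2^2$. Since $\gamma$ is bounded, the claim follows. ■

Conversely, every pair can be realized by a control. Fix a $\theta$-pair, a cell $I$ of rank $i$, and $l\ge i$. In each cell of rank $l$ inside $I$, put $z'=z_1$ on the first fraction $\lambda$ and $z'=z_2$ on the rest. Let $w=g(z',t)$ on $I$, with the $t$ of the pair. Outside $I$ put $z'=0$ and $w=0$. We call $z'=(x',u)$ a *pulse train*.

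**Lemma 6:** *Under (H1–2),*

$$\|Mw-x'\|_2\le C\big(|\theta_i-\theta|+|\theta_l-\tau|+\eta\big)|I|^{1/2}.$$

Proof: Let $\bar w$ be the bracket in (1.4). For $j<i$ we have $\|E_jw\|_2\le C2^{(j-i)/2}|I|^{1/2}$. For $i\le j\le l$ we have $E_jw=\bar w1_I$. For $j>l$, the function $E_jw$ differs from $w$ on a set of measure at most $2^{l-j}|I|$. Since $a_j\le2\eta$,

$$\big\|Mw-(\theta_i-\theta_{l+1})\bar w1_I-\theta_{l+1}w\big\|_2\le C\eta|I|^{1/2}.$$

It remains to compare with (1.4). ■

## 3. The Radius of Optimality for (1.1–3)

We assume (H1–3) unless stated otherwise. We shall use

$$0\le\kappa(r')-\kappa(r)\le\eta\log(r'/r),\qquad0<r\le r'\le1, \tag{3.1}$$

and the rank $i^0=\lceil\eta^{-1/2}\rceil$. It satisfies $i^0\to\infty$ and $\|M-M_{i^0}\|=1-\theta_{i^0}\le2\eta i^0\to0$.

The numbers $\theta_j$ decrease to zero in steps of at most $2\eta$. Hence, if $\theta_{i_n}\to\theta$ and $0\le\tau\le\theta$, there are $l_n\ge i_n$ with $\theta_{l_n}\to\tau$.

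We begin with $L_\infty$-neighbourhoods.

**Theorem 1:** *We have $\inf_{v\ne0}Q_n(v)/\|v\|_2^2\to\delta$, and all admissible $u$ satisfy*

$$J_n(u)\ge\big(\delta-o(1)-C\|u\|_\infty\big)\|u\|_2^2 .$$

*Thus, if $\delta>0$ and $n$ is large, $u_0$ is optimal in an $L_\infty$-ball whose radius does not depend on $n$.*

Proof: Take $\tilde t$ constant on cells of rank $i^0$. Replacing $M$ by $M_{i^0}$ changes $\tilde Q(v)$ by $o(1)\|v\|_2^2$. On each cell the coefficients are now constant, and $h=g_uM_{i^0}(1-g_xM_{i^0})^{-1}v$. The spectral theorem gives $\int q\ge\delta\|v\|_2^2$.

Conversely, let $(t^*,\tau)$ attain the minimum defining $\delta$. Choose $l\ge i^0$ with $\theta_l\to\tau$. Let $v_n$ equal $1$ and $-1$ on the two halves of a cell of rank $l-1$ containing $t^*$, and zero elsewhere. Take $\tilde t=t^*$ on this cell. Then $Mv_n=\theta_lv_n$, so $\tilde Q(v_n)/\|v_n\|_2^2\to\delta$. Both assertions now follow from Lemma 3. ■

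**Theorem 2:** *Let $1\le p<\infty$, and let $r_n\in(0,1]$ satisfy $\kappa_n(r_n)\to\theta$. Then*

$$\inf\Big\{\frac{J_n(u)}{\|u\|_2^2}\ :\ |u|\le1,\ \ 0<\|u\|_p^p\le r_n\Big\}\ \longrightarrow\ \sigma(\theta):=\min\{\delta,\gamma(\theta)\}. \tag{3.2}$$

Proof: *Lower estimate.* Suppose first that $\theta<1$. By (3.1), $r\le\exp(-(1-\kappa(r))/\eta)$, so $r/\eta\to0$. Choose $i$ with $r/\eta\le2^{-i}<2r/\eta$. Then $i\to\infty$, and $\theta_i\to\theta$ by (2.1) and (3.1).

With $P=E_i$, every $u$ in (3.2) satisfies $P|u|^p\le2^ir\le\eta$. Hence $P(u^2)\le\varepsilon^2$ for $\varepsilon=\eta^{1/\max(p,2)}$. Take $\tilde t$ constant on cells of rank $i$. Lemmas 3 and 5, Theorem 1 and the continuity of $\gamma$ give

$$J_n(u)\ge\delta\|Pu\|_2^2+\gamma(\theta)\|u-Pu\|_2^2-o(1)\|u\|_2^2\ge(\sigma(\theta)-o(1))\|u\|_2^2 .$$

If $\theta=1$, take $\tilde t$ constant on cells of rank $i^0$ and replace $M$ by $M_{i^0}$. Lemmas 3 and 4 then give $J_n(u)\ge(\gamma(1)-o(1))\|u\|_2^2$ for all admissible $u$.

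*Upper estimate.* Take $v_n$ from the proof of Theorem 1, and numbers $s_n\to0$ with $0<s_n\le r_n$. By Lemma 3, the quotient in (3.2) tends to $\delta$ along $s_nv_n$.

Now fix a $\theta$-pair with $(u_1,u_2)\ne0$. Put $i=\lceil\log_2(1/r)\rceil+i^0$. Then $i\to\infty$, $2^{-i}\le r$, and $\theta_i\to\theta$ by (2.1) and (3.1). Choose $l\ge i$ with $\theta_l\to\tau$.

Form the pulse train on a cell $I$ of rank $i$ containing the time $t$ of the pair, and let $\tilde t$ equal this time on $I$. The control of the train satisfies

$$\|u\|_p^p\le|I|\le r,\qquad \|u\|_2^2=\big(\lambda u_1^2+(1-\lambda)u_2^2\big)|I| .$$

By Lemma 6, (2.3) and Lemma 3,

$$J_n(u)=\big(\lambda f(z_1,t)+(1-\lambda)f(z_2,t)+o(1)\big)|I| .$$

Since the pair was arbitrary, the upper limit in (3.2) is at most $\gamma(\theta)$. ■

We define the *$L_p$-radius of optimality* by

$$\rho_n=\inf\{\|u\|_p\ :\ |u|\le1,\ J_n(u)<0\}.$$

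**Corollary:** *Suppose that $\delta>0$ and $\gamma(0)>0$.*

(i) *If $\gamma(1)>0$, then $u_0$ is the unique global solution of (1.1–3) for large $n$.*

(ii) *If $\gamma(1)<0$, then the zeros of $\gamma$ form an interval $[\theta_-,\theta_+]\subset(0,1)$, and*

$$\theta_-\le\liminf\kappa_n(\rho_n^p)\le\limsup\kappa_n(\rho_n^p)\le\theta_+ .$$

*In particular, $\rho_n^p\le\exp(-(1-\theta_+-o(1))/\eta_n)$. For the Abel kernel, if $\theta_-=\theta_+=\theta_*$, then $\rho_n^{p(1-\alpha_n)}\to\theta_*$.*

Proof: The function $\sigma$ is continuous, and it is non-increasing by (3.2). As $\delta>0$, it has the same sign as $\gamma$. For (i), take $r_n=1$.

For (ii), let $0<\theta<1$ and choose $r_n$ with $\kappa_n(r_n)=\theta$. For large $n$, Theorem 2 gives $\rho_n^p\ge r_n$ if $\theta<\theta_-$, and $\rho_n^p\le r_n$ if $\theta>\theta_+$. The exponential bound follows from (3.1). ■

Remark: Adding $\nu u^2$ to $f$ adds $\nu$ to the monotone function $\sigma$. Hence the undecided case $\gamma(1)=0$ and the case $\theta_-<\theta_+$ occur for at most countably many $\nu$. Under the hypotheses of the Corollary and for $\gamma(1)\ne0$, the $L_\infty$-ball of [11] can be replaced by an $L_p$-ball of uniform radius only if $u_0$ is already globally optimal for large $n$.

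The same pairs determine how much can be gained outside the neighbourhood. Let $V(t)$ be the infimum of the mean costs of all $1$-pairs with time $t$.

**Theorem 3:** *Under (H1–2) alone, $\inf_{|u|\le1}J_n(u)\to\int_0^1V(t)\,dt$.*

Proof: Let $\omega$ be a common modulus of continuity of $f$ and $g$ in $t$. By (2.2), $|V(t)-V(t')|\le C\omega(|t-t'|)$.

Take $\tilde t$ constant on cells of rank $i^0$, and put $B=M_{i^0}/\theta_{i^0}$. Then $\|K_n-B\|\to0$. Since $g$ is bounded, every solution of (1.2) satisfies $\|x-Bg(z,\tilde t)\|_2=o(1)$. We use (2.2) and the Lipschitz continuity of $f$, and apply Lemma 4 with $\varphi=f-V$ on each cell. This gives $J_n(u)\ge\int V\,dt-o(1)$.

Conversely, fix $i$. For each cell $I$ of rank $i$, choose $t_I\in I$ and a $1$-pair at $t_I$ with mean cost at most $V(t_I)+2^{-i}$. Place its pulse train on $I$, choosing $l$ so that $\theta_l$ tends to the $\tau$ of this pair. As $\theta_i\to1$, Lemma 6, (2.1) and (2.2) show that the sum of these trains has a control $u$ with

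$$\limsup J_n(u)\le\int_0^1V\,dt+2^{-i}+C\omega(2^{-i}).$$

Now let $i\to\infty$. ■

We next show that better controls may have to be very complicated. Let

$$\nu_0=\inf\big\{f(x,u,t)/u^2\ :\ x=\tau g(x,u,t),\ \ t,\tau\in[0,1],\ \ 0<|u|\le1\big\}.$$

This is the constant detected by single needle variations of all lengths.

**Theorem 4:** *If $\nu_0>0$, there is $c>0$, depending only on $f$ and $g$, such that for large $n$*

$$J_n(u)\ge\frac{\nu_0}2\|u\|_2^2$$

*for every admissible step function with at most $\exp(c/\eta_n)$ steps, wherever its jumps are located.*

Proof: Let $0<c\le1$ and $N=\lfloor\exp(c/\eta)\rfloor$. After adding the points $m/N$ to the partition, there are at most $2N$ steps, each of length at most $1/N$. Take $\tilde t$ constant on each step.

Let $\ell(t)$ be the length of the step containing $t$, and put $\tau=\sum_ja_j1_{\{\ell\ge2^{-j}\}}$. Solve $x'=\tau g(x',u,\tilde t)$ pointwise and put $w=g(x',u,\tilde t)$. Then $w$ is constant on each step, $|w|\le C|u|$, and

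$$Mw-x'=\sum_ja_j\big(E_jw-1_{\{\ell\ge2^{-j}\}}w\big).$$

For each $j$, split $w=w_j^++w_j^-+w_j^0$ according as $2^j\ell>N^2$, $2^j\ell<N^{-2}$, or neither.

The cells of rank $j$ on which $w_j^+$ is not constant cover at most the fraction $2N^{-2}$ of each long step. Hence $\|E_jw_j^+-w_j^+\|_2^2\le2N^{-2}\|w\|_2^2$.

The support of $w_j^-$ has measure at most $2^{1-j}/N$. The Cauchy–Schwarz inequality on each cell gives $\|E_jw_j^-\|_2^2\le2N^{-1}\|w\|_2^2$.

Each step belongs to the third class for at most $4\log_2N+1$ values of $j$. Therefore

$$\sum_ja_j\|w_j^0\|_2\le\Big(\sum_ja_j\|w_j^0\|_2^2\Big)^{1/2}\le\big(2\eta(4\log_2N+1)\big)^{1/2}\|w\|_2 .$$

Altogether $\|Mw-x'\|_2\le(C\sqrt c+o(1))\|u\|_2$. Since $f(x',u,\tilde t)\ge\nu_0u^2$, estimate (2.3) and Lemma 3 give

$$J_n(u)\ge(\nu_0-C\sqrt c-o(1))\|u\|_2^2 .$$

It remains to choose $c$ small. ■

In both examples below $g=u$, so that $|x|\le1$. The data are cut off outside $[-1,1]^2$.

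**Example 1:** Let $f=u^2-bx^4$ with $b>1$. Then $\delta=1$. By Jensen's inequality, the mean of $x^4$ over a $\theta$-pair is at most $\theta^4$ times the mean of $u^2$, with equality for $u_1=u_2=1$. Thus $\gamma(\theta)=1-b\theta^4$ and $\theta_*=b^{-1/4}$. Every $\theta_*\in(0,1)$ occurs.

**Example 2:** Let

$$f=u^2+32\,x(u-x)(3-8x)^2 . \tag{3.3}$$

The cost is affine in $u$ apart from a Tikhonov term. For $x=\tau u$ with $\tau\in[0,1]$ we have $x(u-x)\ge0$. Hence $\delta=\gamma(0)=\nu_0=1$. The formal limit problem, in which $x=u$, is the minimization of $\int u^2dt$.

Now take $z_1=(3/8,1)$ and $z_2=(1/8,0)$, so that $f(z_1)=1$ and $f(z_2)=-2$. With $\tau=1/4$, these points form a $\frac12$-pair for $\lambda=1/2$ and a $1$-pair for $\lambda=1/6$. Thus $\gamma(1/2)\le-1$ and $V\le-3/2$. For the Abel kernel with $\alpha$ close to $1$ we conclude:

- The sufficient condition of [11] and the strict Pontryagin condition hold uniformly in $\alpha$.
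- $u_0$ is the unique global minimizer among admissible step functions with at most $e^{c/(1-\alpha)}$ steps.
- Nevertheless there is a better control with $\|u\|_p^p\le2^{-1/(1-\alpha)}$, and the optimal value is at most $-3/2+o(1)$.

The exponential order in Theorem 4 cannot be improved. As the data do not depend on $t$, we may place the pulse train of the $1$-pair on $I=[0,1]$. It has $(4+o(1))^{1/(1-\alpha)}$ steps, and its cost tends to $-3/2$.

That fast oscillations can beat a formal limit problem is known for singularly perturbed differential equations, cf. GAITSGORY [9]. Here they also fix the radius of optimality, and their number must be exponentially large.

## 4. Application to Parabolic Boundary Control

Assumption (H1) also arises for the heat equation, where each individual kernel has exponent $\alpha=1/2$. Consider a planar medium heated radially by a wire of radius $\varepsilon$. We minimize

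$$\int_0^1f(Z(t,\varepsilon),u(t),t)\,dt \tag{4.1}$$

subject to $|u|\le1$ and

$$\begin{aligned}&Z_t=Z_{\xi\xi}+\xi^{-1}Z_\xi&&\text{on }(0,1]\times(\varepsilon,\infty),\\&Z(0,\xi)=0&&\text{on }[\varepsilon,\infty),\\&-\varepsilon L_\varepsilon Z_\xi(t,\varepsilon)=g(Z(t,\varepsilon),u(t),t)&&\text{on }(0,1],\end{aligned} \tag{4.2}$$

with $Z$ bounded. The constant $L_\varepsilon$ is chosen so that $g\equiv1$ produces $Z(1,\varepsilon)=1$.

Laplace transformation turns (4.2) into (1.2) for $x(t)=Z(t,\varepsilon)$, with

$$k_\varepsilon(r)=\frac{G(r/\varepsilon^2)}{\varepsilon^2L_\varepsilon},\qquad L_\varepsilon=\int_0^{\varepsilon^{-2}}G(t)\,dt .$$

Here $G$ has the Laplace transform $\mathrm K_0(\sqrt s)/(\sqrt s\,\mathrm K_1(\sqrt s))$, where upright letters denote Bessel functions. As in [11], we use the integral equation to define generalized solutions. The Stieltjes representation of this quotient (see ISMAIL [12]) gives

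$$G(t)=\int_0^\infty e^{-y^2t}\,m(y)\,dy,\qquad m(y)=\frac4{\pi^2y\,\big(\mathrm J_1(y)^2+\mathrm Y_1(y)^2\big)} .$$

We have $m(y)/y\to1$ as $y\to0$, and $m(y)\to2/\pi$ as $y\to\infty$. Hence $G$ is positive and decreasing, $G(t)\le C\min(t^{-1/2},t^{-1})$, and $tG(t)\to1/2$ as $t\to\infty$. It follows that, as $\varepsilon\to0$,

$$L_\varepsilon\sim\log\frac1\varepsilon,\qquad\eta_\varepsilon\le\frac C{L_\varepsilon},\qquad\kappa_\varepsilon\big(\varepsilon^{2(1-\theta)}\big)\to\theta\quad(0\le\theta\le1).$$

So (H1) holds along every sequence $\varepsilon\to0$.

**Theorem 5:** *Assume (H2–3), $\delta>0$ and $\gamma(0)>0$, and let $1\le p<\infty$.*

(i) *If $\gamma(1)>0$, then $u_0=0$ is the unique global solution of (4.1–2) for small $\varepsilon$.*

(ii) *If $\gamma(1)<0$, then its $L_p$-radius of optimality satisfies*

$$\varepsilon^{2(1-\theta_-)/p+o(1)}\le\rho_\varepsilon\le\varepsilon^{2(1-\theta_+)/p+o(1)} .$$

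(iii) *If $\nu_0>0$, there is $c>0$ such that, for small $\varepsilon$, every admissible step function better than $u_0$ has more than $\varepsilon^{-c}$ steps.*

Proof: For (i) and (ii), apply Theorem 2 with $r=\varepsilon^{2(1-\theta)}$, as in the proof of the Corollary. For (iii), use Theorem 4 and $\eta_\varepsilon\le C/L_\varepsilon$. ■

For $g=u$, the cost (3.3) and small $\varepsilon$, the second order and Pontryagin conditions thus hold uniformly. Yet a better control exists with $\|u\|_1\le\varepsilon$, and no piecewise constant control with at most $\varepsilon^{-c}$ steps improves on $u_0$.

## References

[1] Ahmad Ali, A.; K. Deckelnick; M. Hinze: Global minima for semilinear optimal control problems. Comput. Optim. Appl., **65** (2016) 261–288.

[2] Bayen, T.; J. F. Bonnans; F. J. Silva: Characterization of local quadratic growth for strong minima in the optimal control of semi-linear elliptic equations. Trans. Amer. Math. Soc., **366** (2014) 2063–2087.

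[3] Bittanti, S.; G. Fronza; G. Guardabassi: Periodic control: a frequency domain approach. IEEE Trans. Automat. Control, **18** (1973) 33–38.

[4] Bonnans, J. F.; N. P. Osmolovskii: Second-order analysis of optimal control problems with control and initial-final state constraints. J. Convex Anal., **17** (2010) 885–913.

[5] Casas, E.; F. Tröltzsch: Second order analysis for optimal control problems: improving results expected from abstract theory. SIAM J. Optim., **22** (2012) 261–279.

[6] Cox, A. M. G.; S. Källblad: Model-independent bounds for Asian options: a dynamic programming approach. arXiv:1507.02651.

[7] Dunn, J. C.: On $L^2$ sufficient conditions and the gradient projection method for optimal control problems. SIAM J. Control Optim., **34** (1996) 1270–1290.

[8] Fuica, F.; N. Jork: On quantitative sufficient second-order optimality conditions for elliptic optimal control problems. arXiv:2608.14525.

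[9] Gaitsgory, V.: Suboptimization of singularly perturbed control systems. SIAM J. Control Optim., **30** (1992) 1228–1249.

[10] Gasimov, J. J.; N. I. Mahmudov: Second-order maximum principle controlled weakly singular Volterra integral equations. Archives of Control Sciences, **34** (2024) 863–880.

[11] Goldberg, H.; F. Tröltzsch: Second order optimality conditions for a class of control problems governed by non-linear integral equations with application to parabolic boundary control. Optimization, **20** (1989) 687–698.

[12] Ismail, M. E. H.: Bessel functions and the infinite divisibility of the Student $t$-distribution. Ann. Probab., **5** (1977) 582–585.

[13] Jones, R. L.; R. Kaufman; J. M. Rosenblatt; M. Wierdl: Oscillation in ergodic theory. Ergodic Theory Dynam. Systems, **18** (1998) 889–935.

[14] Lin, P.; J. Yong: Controlled singular Volterra integral equations and Pontryagin maximum principle. SIAM J. Control Optim., **58** (2020) 136–164.

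[15] Stebegg, F.: Model-independent pricing of Asian options via optimal martingale transport. arXiv:1412.1429.

[16] Stein, E. M.: Harmonic Analysis. Princeton University Press, Princeton 1993.

[17] Zames, G.; P. L. Falb: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control, **6** (1968) 89–108.
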